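# Gaussian Process Uniform Error Bounds with Unknown Kernels for No-Regret Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decision-making with Gaussian processes rest on uniform error bounds, and these bounds require the kernel, or at least a small family that contains it. We show that, for optimization, it suffices to know that the kernel is stationary. We construct a single algorithm whose expected cumulative regret is $\sqrt{T(1+\gamma_T)}$, up to logarithmic factors, for every stationary Gaussian process. Here $\gamma_T$ is the information gain of the true kernel, so this is the classical guarantee for a known kernel. The algorithm uses no hyperparameter bounds, hyperprior, smoothness class or kernel family. The same algorithm attains regret $\sqrt T$, up to logarithmic factors, for all Matérn and Gaussian kernels. Its main ingredient is a local uniform error bound that is certified from data and whose overhead is polynomial in the dimension.

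## 1 Introduction

Gaussian processes (GPs) are widely used for sequential decisions because they indicate how wrong their predictions may be. If the kernel is known, a multiple of the posterior standard deviation bounds the error at all inputs (Srinivas et al., 2012; Lederer et al., 2019). The best-known consequence concerns optimization. A GP sample can be maximized from $T$ noisy measurements with cumulative regret $\sqrt{T\gamma_T}$, up to logarithmic factors, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2012).

The kernel is rarely known, however, and an overconfident error bound can discard the best decision permanently. Capone et al. (2022) obtain bounds that are robust to unknown lengthscales, given the shape of the kernel and a correct hyperprior. They also argue that the Bayesian setting is better suited to such problems than the frequentist one. This raises the question of how much prior knowledge is needed at all, and how much performance is lost without it.

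**Related work.** Berkenkamp et al. (2019) and Ziomek et al. (2024) treat unknown lengthscales in the frequentist setting. There, adapting to unknown smoothness necessarily costs a power of $T$ in cumulative regret (Locatelli & Carpentier, 2018; Liu & Singh, 2023). In the Bayesian setting, Ziomek et al. (2025) and Sandberg & Chehreghani (2025) select among finitely many priors, with bounds that grow with the number of candidates. Wang (2026) proves that maximum likelihood yields sublinear regret for Matérn kernels of known smoothness, and obtains rates under further conditions. For known Gaussian and sufficiently smooth Matérn kernels, regret close to $\sqrt T$ is attainable (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026). Estimation under an unknown spectrum is studied by Juditsky & Nemirovski (2009), Meyer & Musco (2020) and Ostrovskii (2024). These works do not charge for measurements at poor inputs, which is the main difficulty for cumulative regret.

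**Our contribution.** We prove that the regret bound of Srinivas et al. (2012) holds in expectation, up to logarithmic factors, with no knowledge of a stationary kernel beyond a bound on its variance (Theorem 4.2). The spectral measure is arbitrary. To our knowledge, no such regret bound was available for a nonparametric class of kernels. The proof combines two results. The first is a local uniform error bound for unknown kernels (Theorem 3.2). The second states that the near-optimal set of every stationary GP consists of a bounded expected number of small clusters (Lemma 4.1). Together they allow us to measure only at inputs that are already certified to be good. Our results concern the number of measurements. The algorithm is not computationally efficient, and its logarithmic factors are large.

## 2 Gaussian Processes

We consider an unknown function $f$ on one of two input spaces: the *box* $\mathcal X=\{1,\dots,m\}^d\subset\mathbb Z^d$, or the *torus* $\mathcal X=\mathbb Z_m^d$. Here $m\ge2$, and $M=m^d$. The torus covers periodic and binary inputs. Our bounds depend on $m$ only logarithmically, and Section 5 treats $[0,1]^d$.

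**Assumption 2.1.** The function $f$ is a sample from a centered GP on $\mathbb Z^d$, respectively $\mathbb Z_m^d$, with $\mathbb E f(x)f(x')=k(x-x')$ and $k(0)\le1$. The kernel $k$ is unknown. A measurement at $x\in\mathcal X$ returns $f(x)$ plus independent $\mathcal N(0,\sigma_n^2)$ noise, with $\sigma_n>0$ known.

By Bochner's theorem, $k(h)=\int e^{i\omega\cdot h}\,d\mu(\omega)$ for a symmetric measure $\mu$, the spectral measure. Throughout, $C$ denotes a constant that depends at most on $\sigma_n$, unless stated otherwise.

### 2.1 Measuring Complexity

The maximum information gain is
$$\gamma_T=\max_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det\big(I+\sigma_n^{-2}(k(x_i-x_j))_{i,j}\big).$$
For a set $S$, the *effective dimension* $D(S,\epsilon)$ is the least dimension of a subspace of $L^2(\mathrm P)$ that lies within distance $\epsilon$ of every random variable $f(x)$, $x\in S$. The learner knows neither quantity. They are related by a standard argument.

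**Lemma 2.2.** If $\epsilon\ge C\sqrt{(1+\gamma_T)/T}$, then $D(\mathcal X,\epsilon)\le1+\gamma_T$.

## 3 Uniform Error Bounds for Unknown Kernels

We first solve a local problem. Given that $f$ is small on a neighborhood, we wish to certify a much more accurate estimate near its center. Near-optimal sets of oscillating processes can have the additive structure of a high-dimensional cube, even when $d=1$. We therefore work on a lattice $\mathbb Z^q$ and keep all overheads polynomial in $q$. All proofs are given in the appendix.

Write $Q_L=\{-L,\dots,L\}^q$. Let $\ell\ge q$ be a large integer, and set
$$\zeta=\ell^{-c_0},\qquad N=\zeta^{-3},\qquad p=\ell^3,$$
where $c_0$ is a large absolute integer.

**Assumption 3.1.** The function $f$ is a centered stationary GP on $\mathbb Z^q$ with variance at most $e^\ell$. A *reading* at $z$ returns $f(z)$ plus a fresh independent copy of a centered error bounded by $1/N$.

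Let $\mathcal E$ be the event that $|f|\le1$ on $Q_{\ell^6}$ and $|f|\le N^2$ on $Q_N$.

**Theorem 3.2.** *There are absolute constants $c_0,\ell_0,C$ and a randomized procedure, which depends only on $q,\ell$ and takes readings only in $Q_N$, with the following property. Let $\ell\ge\ell_0$ and let Assumption 3.1 hold. Then, on $\mathcal E$ and outside an event of probability $e^{-\ell}$:*

1. *If the procedure stops, its output satisfies $|f(x)-\hat f(x)|\le\ell^{-20}$ for all $x\in Q_1$.*
2. *If $D=D(Q_N,1/N)\le e^\ell$, it stops after at most $N^C(1+D)$ readings.*

The theorem is trivial unless $\mathrm P(\mathcal E)>e^{-\ell}$, which we assume in the lemmas of this section. "With high probability" means on $\mathcal E$ and outside an event of probability $e^{-2\ell}$. We write $a\lesssim b$ if $a\le\ell^Cb$ for an absolute constant $C$ that does not depend on $c_0$. The constant $\ell_0$ is chosen after $c_0$.

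### 3.1 Certifying a Threshold

Let $\nu$ be the $p$-fold convolution of the uniform distribution on $Q_{\lceil\pi/\zeta^2\rceil}$. It is supported in $Q_N$, and the formula for the Dirichlet kernel gives
$$|\hat\nu(\omega)|\le2^{-p}\quad\text{if some coordinate of }\omega\text{ has distance at least }\zeta^2\text{ from }2\pi\mathbb Z.\tag{1}$$
Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and define
$$F_g(\omega)=\sum_z\nu(z)g(z)e^{-i\omega\cdot z},\qquad v(\omega)=\mathbb E|F_f(\omega)|^2=\int|\hat\nu(\omega-\omega')|^2d\mu(\omega').$$
We call a threshold $t$ *valid* if $\mu\{v\le t^2/\zeta^4\}\le\zeta$. This says that little spectral mass is too diffuse to be detected at level $t$.

We certify validity by compressing the data. Let $\mathcal G_s$ consist of the functions $\operatorname{Re}\sum_{j\le s}c_je^{i\omega_j\cdot z}$, clipped to $[-N^2,N^2]$. Here $|c_j|\le e^{2\ell}$, $\omega_j\in[-\pi,\pi]^q$, and all real parameters are multiples of $e^{-10\ell}$. Then $\log|\mathcal G_s|\le s\ell^3$.

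For $s=1,2,4,\ldots\le e^{2\ell}$, read $f$ at $sN^{13}$ independent points drawn from $\nu$. As soon as some $g\in\mathcal G_s$ has root mean square residual at most $\zeta$, return $t=\zeta^3/\sqrt s$. If this never happens, read the origin forever. Below, $t$ always denotes one of the $O(\ell)$ possible thresholds. They all exceed $e^{-2\ell}$.

**Lemma 3.3.** *With high probability, any returned threshold is valid. Moreover, if $D\le e^\ell$, then with high probability a threshold is returned at some $s\le2\ell^3(1+D)$.*

### 3.2 Choosing the Filter

Draw an offset $o$ uniformly from $(0,\zeta)$. Cut the frequency circle at the points $\pm(o+j\zeta)$ with $0<o+j\zeta<\pi$. Products of $q$ of the resulting arcs are called *cells*, and negation permutes them. The *core* of a cell consists of its points whose coordinates all have distance at least $\zeta^2$ from the cuts.

In the core of each cell $B$, choose an $e^{-5\ell}$-net $\mathcal N_B$ for the maximum norm, with $\mathcal N_{-B}=-\mathcal N_B$. At most $e^{6\ell^2}$ points are needed in total. Let $e_\omega=|Q_\ell|^{-1/2}(e^{i\omega\cdot u})_{u\in Q_\ell}$, and let $e_B$ be this unit vector at the center of $B$. Define
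$$S_B(g)=\sum_{\omega\in\mathcal N_B}\Big(\frac{F_g(\omega)F_g(-\omega)}{t^2}\Big)^p,\qquad\beta_B=\frac{S_B}{1+S_B},$$
$$\Gamma=\frac1\zeta\sum_B\beta_Be_Be_B^*,\qquad P=I-(I+\Gamma)^{-1}.\tag{2}$$
The weight $\beta_B(f)$ is a soft indicator that $|F_f|$ exceeds $t$ in $B$. The real matrix $P=P(f)$ defines a filter $\varphi$ by
$$(\varphi*g)(x)=\frac1{|Q_\ell|}\sum_{u,u'\in Q_\ell}P(u,u')\,g(x+u'-u).\tag{3}$$
This is a regularized form of the Christoffel filter of Ostrovskii (2024). It depends on the noise-free $f$, but its output can be estimated.

**Lemma 3.4.** *Fix $t$, the offset, and $z\in Q_{\ell^5}$. From $N^9/t^2$ readings one can, with high probability, estimate $\varphi*f$ within $\zeta$ at all points of $z+Q_1$.*

### 3.3 Correcting the Residual

The residual $r=f-\varphi*f$ nearly satisfies two linear recurrences, which makes it easy to learn. Let $u_1$ and $u_2$ be uniform on $Q_{\ell^2}$ and $Q_{\ell^4}$. Let $c_1$ be a large absolute constant, independent of $c_0$. Define $\mathcal R$ as the class of functions $g$ for which there are filters $a_1,a_2$ such that, for $i=1,2$,
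$$|a_i|\le\ell^{c_1}(u_i^{*2}+u_i^{*4}),\qquad |g|\le\ell^{c_1}\ \text{ and }\ |g-a_i*g|\le\ell^{c_1}\sqrt\zeta\quad\text{on }Q_{\ell^5}.$$

**Lemma 3.5.** *Fix a valid $t$. For all offsets in a set of probability at least $0.99$, which depends only on the kernel, $r\in\mathcal R$ with high probability.*

Let $u^+$ be uniform on $Q_{\ell^2+1}$, and put $\varpi=u^+*(u_1+u_1^{*3}+u_1^{*5}+u_1^{*7})/4$.

**Lemma 3.6.** *Draw $z_1,\dots,z_N$ independently from $\varpi$. With probability at least $0.99$, all $g,g'\in\mathcal R$ satisfy*
$$\max_{Q_1}|g-g'|\lesssim\sqrt\zeta+\max_j|g(z_j)-g'(z_j)|.$$

The procedure of Theorem 3.2 first obtains $t$ as in Section 3.1. It then returns the pointwise median of $\ell^2$ independent runs of the following steps.

1. Draw an offset and the points $z_1,\dots,z_N$.
2. Estimate each $r(z_j)$ within $2\zeta$, using Lemma 3.4 and one reading at $z_j$.
3. Choose $g\in\mathcal R$ that matches these estimates within $2\zeta$, or $g=0$ if there is none.
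4. Output $g$ plus the estimate of $\varphi*f$ on $Q_1$.

### 3.4 Discussion

For a deterministic function, many undetectable frequencies may add up coherently at a single input. For a GP they have independent phases, but selecting frequencies from the same sample could destroy this independence. The cores prevent that. By (1), each weight depends essentially only on the part of $f$ with spectrum in its own cell, and it does not depend on the sign of that part. Conditionally on the entire filter, the parts are therefore still independent and symmetric.

## 4 Optimization with Performance Guarantees

### 4.1 Optimization Problem

We return to Assumption 2.1. Let $x^*$ be the first maximizer of $f$ in a fixed ordering of $\mathcal X$, and let $\Delta(x)=f(x^*)-f(x)$. The learner chooses $x_1,\dots,x_T$ sequentially, with $T\ge2$, and incurs the regret $R_T=\sum_{j\le T}\Delta(x_j)$.

Let $\Lambda$ be the smallest power of two above $C\log(MT)$, with $C$ large. Set $q=\Lambda^2$ and $\ell=\Lambda^{10}$, and take $N$ as in Section 3.

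The geometry of near-optimal sets is governed by
$$\varrho(h)=\Big(\int|1-e^{i\omega\cdot h}|^4d\mu(\omega)\Big)^{1/2},$$
which is the standard deviation of $f(x+h)-2f(x)+f(x-h)$. By Minkowski's inequality, $\sqrt\varrho$ is subadditive.

**Lemma 4.1.** *Let $\epsilon\ge1/T$. The set $\{\Delta\le3\epsilon\}$ can be partitioned into $Z(\epsilon)$ parts, with $\mathbb EZ(\epsilon)\le13$, such that $\varrho(x-x')\le\ell\epsilon$ whenever $x,x'$ lie in the same part.*

Zheng (2026) proves a bound of this kind for Euclidean cells and smooth kernels. Lemma 4.1 needs no regularity. The function $\varrho$ is used only in the analysis.

### 4.2 Elimination with Charts

A *chart* is a map $\tau(z)=x_0+\sum_{j=1}^qz_j(x_j-x_0)$ on $\mathbb Z^q$, with $x_0,\dots,x_q\in\mathcal X$. The process $f\circ\tau$ is again stationary.

The algorithm maintains nested active sets $A(\epsilon)$, indexed by powers of two, and an estimate $\hat y$ of the maximum. Initially, $\hat y=0$ and $A(\epsilon)=\mathcal X$ for all $\epsilon\ge\Lambda$. A chart is *admissible* at level $\epsilon$ if
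$$\tau(Q_L)\subset A(\ell^5L^2\epsilon)\quad\text{for }L=\ell^6\text{ and }L=N.\tag{4}$$
For $\epsilon=\Lambda,\Lambda/2,\dots$, as long as $\epsilon\ge1/T$, the algorithm runs the following phase.

1. Choose a smallest family of admissible charts whose images $\tau(Q_1)$ cover $A(\epsilon)$. Such a family exists, because constant charts at active points are admissible.
2. For each chart, draw $c$ uniformly from $[\hat y-\epsilon,\hat y+\epsilon]$ and apply Theorem 3.2 to $(f\circ\tau-c)/(\ell^{18}\epsilon)$. Each reading averages $\lceil\sigma_n^2N^2/\epsilon^2\rceil$ measurements. Undo the normalization to update $\hat f$ on $A(\epsilon)$.
3. Set $\hat y=\max_{A(\epsilon)}\hat f$ and $A(\epsilon/2)=\{x\in A(\epsilon):\hat f(x)\ge\hat y-\epsilon\}$.

The algorithm halts after $T$ measurements. If the phases end earlier, it measures an active point for the remaining time.

**Theorem 4.2.** *For every kernel satisfying Assumption 2.1, this algorithm has*
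$$\mathbb ER_T\le\big(C\log(MT)\big)^{a}\sqrt{T(1+\gamma_T)},$$
*where $a=C$ on the torus and $a=Cd$ on the box. Moreover, with probability at least $1-T^{-2}$, after every completed phase $\epsilon$,*
$$|f(x)-\hat f(x)|\le\epsilon(x)/4\le\max\{\epsilon/4,\Delta(x)/2\}\qquad\forall x\in\mathcal X,\tag{5}$$
*where $\epsilon(x)$ is the level of the last phase that updated $\hat f(x)$.*

The constants do not depend on the kernel. On the torus the overhead is polynomial in $d$. The algorithm thus benefits from any structure that lowers $\gamma_T$, such as an unknown additive decomposition.

*Remark 4.3.* Stationarity cannot be dropped. Suppose $f$ vanishes except at an unknown input, where it is standard normal. Then $\gamma_T=O(\log T)$. If $M\ge2T$, every algorithm misses some such input with probability at least $1/2$, and hence has regret of order $T$.

## 5 Results for Continuous Inputs

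For a stationary GP on $\mathbb R^d$ with $k(0)\le1$, we maximize over $[0,1]^d$ by running the algorithm on a regular grid with $m=\lceil e^{(\log T)^2}\rceil$. Regret is now measured against the maximum over $[0,1]^d$.

**Corollary 5.1.** *Suppose $k(0)-k(h)=O(\|h\|^\alpha)$ for some unknown $\alpha>0$. Then*
$$\mathbb ER_T\le(Cd\log T)^{Cd}\sqrt{T(1+\gamma_T)}+C_k,$$
*where $C_k$ does not depend on $T$.*

The algorithm pays only for the complexity of the charts it uses, so it can do better than the information gain suggests.

**Corollary 5.2.** *If $k$ is a Gaussian kernel or a Matérn kernel of any smoothness, with arbitrary lengthscales, then the same algorithm has $\mathbb ER_T\le C_k\sqrt T(\log T)^{C_k}$ for $T\ge3$.*

Up to logarithmic factors, this matches the known-kernel lower bounds of order $\sqrt T$ where they apply (Scarlett, 2018; Zheng, 2026).

## 6 Conclusion

Stationarity and Gaussianity suffice to certify uniform error bounds during optimization and to recover the information-gain regret bound up to logarithmic factors. In the frequentist setting, unknown smoothness alone costs a power of $T$. This gives a precise form to the advantage of the Bayesian setting suggested by Capone et al. (2022). It remains open whether the same guarantee is attainable by an efficient algorithm, and whether the overhead on the box can be made polynomial in $d$.

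## A Proofs

We use the following known results.

**Lemma A.1** (Anderson, 1955). *For a centered Gaussian vector $Y$, a fixed vector $g$ and a norm, $\mathrm P(\|Y-g\|\le a)\le\mathrm P(\|Y\|\le a)$.*

**Lemma A.2** (Laurent & Massart, 2000). *Let $Y=\sum_j\lambda_jZ_j^2$, with $\lambda_j\ge0$ and independent standard normal $Z_j$. Then $\mathrm P(Y\le\mathbb EY/2)\le\exp(-(\mathbb EY)^2/(16\sum_j\lambda_j^2))$. For $x\ge1$, also $\mathrm P(Y>5x\,\mathbb EY)\le e^{-x}$.*

**Lemma A.3** (matrix Bernstein; Tropp, 2012). *Consider i.i.d. positive semidefinite $n\times n$ matrices with norm at most $a$ and mean at most $I$. With positive probability, the average of $s\ge Ca\log(2n)$ of them is within $1/2$ of its mean in operator norm.*

**Lemma A.4** (Cameron–Martin). *If $(f,\xi)$ is centered and jointly Gaussian, then for every bounded measurable $\Phi$,*
$$\mathbb E\,\Phi\big(f+\operatorname{Cov}(f,\xi)\big)=\mathbb E\big[\Phi(f)e^{\xi-\operatorname{Var}(\xi)/2}\big].$$

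We call a quantity *negligible* if it is at most $2^{-p}e^{O(\ell^2)}$. Since $p=\ell^3$, it remains negligible after summation over all cells, net points or points of $Q_N$, and after division by $t$.

### Proof of Lemma 2.2

Let $n=\lfloor\gamma_T\rfloor+1$. If $n>T$, the zero subspace suffices. Otherwise, repeat the following $n$ times: choose a point of largest posterior variance and measure it $\lfloor T/n\rfloor$ times. Let $s^2$ be the largest final posterior variance. The chain rule for the information gain gives
$$\tfrac n2\log\big(1+\lfloor T/n\rfloor s^2/\sigma_n^2\big)\le\gamma_T<n.$$
Hence $s^2\le Cn/T$. Removing the noise only lowers the posterior variance, so every $f(x)$ is within $s$ of the span of the $n$ chosen values. ∎

### Proof of Lemma 3.3

Condition on $f\in\mathcal E$. By Hoeffding's inequality and a union bound, with high probability every empirical root mean square residual is within $2/N$ of $\|f-g\|_\nu$. Thus level $s$ is accepted if $\min_{g\in\mathcal G_s}\|f-g\|_\nu\le\zeta/2$, and only if this minimum is at most $2\zeta$.

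*Validity.* Suppose $t=\zeta^3/\sqrt s$ is not valid. Then the symmetric set $\Omega=\{v\le\zeta^2/s\}$ has mass $w>\zeta$. Write $f$ as a GP $f_\Omega$ with spectral measure $\mu|_\Omega$ plus an independent GP. The eigenvalues of the covariance of $f_\Omega$ on $L^2(\nu)$ satisfy
$$\sum_j\lambda_j=w,\qquad\sum_j\lambda_j^2=\iint_{\Omega^2}|\hat\nu(\omega-\omega')|^2d\mu\,d\mu\le w\zeta^2/s.$$
Since $4\zeta^2\le w/2$, Lemmas A.1 and A.2 give $\mathrm P(\|f-g\|_\nu\le2\zeta)\le e^{-s/(16\zeta)}$ for each fixed $g$. A union bound over $\mathcal G_s$ and $s$ proves the first claim.

*Termination.* We use leverage sampling (Bach, 2017). Let $\chi_\omega(z)=e^{i\omega\cdot z}$, let $K=\int\chi_\omega\chi_\omega^*d\mu$ be the covariance operator on $L^2(\nu)$, and put $\lambda=N^{-2}/(1+D)$. We may assume $K\ne0$. The eigenvalues of $K$ beyond the first $D$ sum to at most $N^{-2}$. Therefore
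$$a:=\operatorname{tr}K(K+\lambda)^{-1}\le2(1+D).$$

Let $l(\omega)=\langle\chi_\omega,(K+\lambda)^{-1}\chi_\omega\rangle\ge1/(e^\ell+1)$. Draw $n=\ell^3(1+D)$ frequencies $\omega_j$ from $l\,d\mu/a$. Put $w_j=a/(n\,l(\omega_j))\le e^\ell$ and $K_0=\sum_jw_j\chi_{\omega_j}\chi_{\omega_j}^*$. Apply Lemma A.3 after conjugation by $(K+\lambda)^{-1/2}$. It shows that some deterministic choice of frequencies has $K_0+\lambda\succeq(K+\lambda)/2$. For this choice,
$$\min_c\Big\{\big\|f-\textstyle\sum_jc_j\chi_{\omega_j}\big\|_\nu^2+\lambda\sum_j|c_j|^2/w_j\Big\}=\lambda\langle f,(K_0+\lambda)^{-1}f\rangle\le2\lambda\langle f,(K+\lambda)^{-1}f\rangle.$$
The right side has mean $2\lambda a\le4N^{-2}$. By Lemma A.2, it is at most $C\ell N^{-2}$ with high probability. The minimizer then has $|c_j|^2\le C\ell e^\ell(1+D)\le e^{3\ell}$.

Rounding the parameters changes the function by at most $e^{-\ell}$ on $Q_N$. On $\mathcal E$, taking the real part and clipping do not increase the error. Hence the test stops no later than the first $s\ge n$. ∎

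### Proof of Lemma 3.4

Fix $f\in\mathcal E$. We show that $P$ is holomorphic near $f$, and then estimate its Taylor series from independent batches. This device goes back to Ibragimov et al. (1986).

*Bounds on $P$.* For a complex function $h$, put $h_B=\max_{\omega\in\pm\mathcal N_B}|F_h(\omega)|$ and $\|h\|_\circ=\max_Bh_B$. By (1), exponentials from distinct cores are orthonormal in $L^2(\nu)$ up to negligible errors. Hence
$$\sum_Bh_B^2\le4\|h\|_\nu^2.\tag{6}$$
Let $\bar S_B$ be the part of $S_B(f)$ that comes from terms with $|F_f(\omega)|\ge t/4$, and let $\bar\beta_B=\bar S_B/(1+\bar S_B)$. By (6), $\sum_B\bar\beta_B\le64N^4/t^2$.

Let $g$ be complex with $\|g-f\|_\circ\le\rho:=t/(100p)$. Each retained term changes by a relative amount at most $e^{0.08}-1<0.1$. Each other term has modulus at most $9^{-p}$. It follows that $|1+S_B(g)|\ge0.9(1+\bar S_B)$. Writing $\partial$ for the derivative, we obtain
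$$|\beta_B(g)-\bar\beta_B|\le\bar\beta_B/4+2^{-p},\qquad|\partial\beta_B(g)[h]|\le C\frac pt(\bar\beta_B+2^{-p})h_B.\tag{7}$$

Let $W$ have columns $(\bar\beta_B/\zeta)^{1/2}e_B$. By (7),
$$I+\Gamma(g)=(I+WW^*)^{1/2}(I+E)(I+WW^*)^{1/2},\qquad\|E\|\le1/2.$$
Thus $G=(I+\Gamma(g))^{-1}$ exists, and $G$, $GW$ and $W^*G$ have operator norm at most 2. We have $P=G\Gamma$ and $\partial P[h]=G\,\partial\Gamma[h]\,G$. Up to negligible terms, $\Gamma$ and $\partial\Gamma[h]$ have the form $W\operatorname{diag}(\cdot)W^*$, with diagonal entries bounded by $5/4$ and $Cph_B/t$, respectively. Using (6), we get the Frobenius norm bounds
$$\|P(g)\|_F\le N^3/t,\qquad\|\partial P(g)[h]\|_F\le C(p/t)\|h\|_\nu.\tag{8}$$

*Estimating $P$.* Let $n=\lceil N^8/t^2\rceil$. From readings $y_j$ at $n$ independent points $z_j\sim\nu$, form the unbiased estimate $n^{-1}\sum_jy_j\delta_{z_j}/\nu(z_j)$ of $f$. Let $f_0,\dots,f_p$ be independent copies of it. By Hoeffding's inequality, with probability at least $0.99$ they all satisfy $\|f_a-f\|_\circ\le\rho/100$. Define
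$$\hat P=\sum_{j=0}^p\frac1{j!}\partial^jP(f_0)[f_1-f_0,\dots,f_j-f_0].$$
For directions with $\|h_i\|_\circ\le\rho/50$, apply Cauchy's estimate to (8) on polydiscs of radius $49/j$. This gives
$$\frac{\|\partial^jP(f_0)[h_1,\dots,h_j]\|_F}{j!}\le\frac{N^3}{10^jt},\qquad\frac{\|\partial^jP(f_0)[h_1,\dots,h_{j-1},h]\|_F}{j!}\le\frac{Cp\|h\|_\nu}{10^jt}.$$
In particular, $\|\hat P\|_F\le2N^3/t$.

Let $\hat P_a$ be $\hat P$ with $f_{a+1},\dots,f_p$ replaced by $f$. Then $\hat P_0$ is a Taylor polynomial for $P(f)$, and its error is negligible. Fix $x\in z+Q_1$. By (3), $(\varphi*f)(x)=\langle P(f),H_x\rangle$, where $H_x(u,u')=f(x+u'-u)/|Q_\ell|$ has Frobenius norm at most one.

Condition on earlier batches that satisfy the Hoeffding bound. Then $\langle\hat P_a-\hat P_{a-1},H_x\rangle$ is a linear functional of $f_a-f$ with norm at most $Cp/t$ on $L^2(\nu)$. It has mean zero and variance at most $Cp^2N^4/(t^2n)\le Cp^2N^{-4}$. Apply Chebyshev's inequality to each of the $p$ increments. With probability at least $0.95$ overall, $|\langle\hat P-P(f),H_x\rangle|\le\zeta/2$.

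*Applying the filter.* Draw $u\in Q_\ell$ and $u'\in z+Q_{\ell+1}$ uniformly, and take a reading $y$ at $u'-u$. Extend $\hat P$ by zero. Then $|Q_{\ell+1}|\hat P(u,u'-x)\,y$ has mean $\langle\hat P,H_x\rangle$. Its second moment is at most $4e\|\hat P\|_F^2$, because $|Q_{\ell+1}|\le e|Q_\ell|$. The average of $n$ copies has variance at most $CN^{-2}$.

For each $x$, the total error is therefore at most $\zeta$ with probability at least $0.9$. The same readings serve all $x$. The median of $\ell^2$ repetitions is accurate at all $3^q$ points with high probability. ∎

### Proof of Lemma 3.5

*Step 1: filters from linear relations.* Put $n=10\ell+1$. Suppose that each tuple $z_1,\dots,z_n$ in the support of $u_i$ is assigned a nonzero real vector $c$. Normalize $c$ so that an entry of largest modulus, say $c_J$, equals one. Average $\sum_jc_j\delta_{z_J-z_j}$ over independent $z_j\sim u_i$. The result is a filter
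$$\delta_0-a,\qquad|a|\le n^2u_i^{*2},\qquad\|\delta_0-a\|_1\le n.\tag{9}$$

The covariance matrix of $f(z_1),\dots,f(z_n)$ has an eigenvalue at most one. Otherwise, the Gaussian density would give $\mathrm P(\mathcal E)\le(2/\pi)^{n/2}<e^{-\ell}$. Take $c$ to be a corresponding eigenvector. By stationarity and Jensen's inequality, the resulting filters $\alpha_1,\alpha_2$ satisfy $\int|\hat\alpha_i|^2d\mu\le n$. The measure
$$\mu'=(|\hat\alpha_1|^2+|\hat\alpha_2|^2)\mu$$
thus has total mass $\lesssim1$, and $\mu'\lesssim\mu$.

A given frequency lies outside the cores with probability at most $2q\zeta$ over the offset. By Markov's inequality, with probability at least $0.99$ the $\mu'$-mass outside the cores is $\lesssim\zeta$. Fix such an offset, for which also the cuts have $\mu$-measure zero.

*Step 2: conditioning on the filter.* Decompose $f=\sum f_B$ into independent stationary GPs, one for each pair $\{B,-B\}$, with spectral measures $\mu|_{B\cup-B}$. Let $\beta_B^\circ$ be $\beta_B(f_B)$ rounded down to a multiple of $2^{-p}$. Let $\Gamma^\circ$ and $\varphi^\circ$ be given by (2) and (3) with these weights.

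By (1), $F_f-F_{f_B}$ has standard deviation at most $2^{-p}e^{\ell/2}$ on $\pm\mathcal N_B$. By (7), with high probability all differences $\beta_B^\circ-\beta_B(f)$ are negligible. The same then holds for $(\varphi^\circ-\varphi)*f$ on $Q_{2\ell^5}$.

Each $\beta_B^\circ$ is an even function of $f_B$ with at most $2^p$ values. With high probability, every observed value has probability at least $4^{-p}$. Condition on such values. The $f_B$ remain independent and symmetric, and each has density at most $4^p$ with respect to its Gaussian law.

A linear functional of $f_B$ with Gaussian variance $s^2$ therefore exceeds $xs$ in modulus with conditional probability at most $2\cdot4^pe^{-x^2/2}$. Being symmetric, it is sub-Gaussian with variance proxy $Cps^2$. Variance proxies add over the independent pairs. Hence any one finitely supported filter $A$ determined by the weights $\beta^\circ$ satisfies, with high probability,
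$$\max_{Q_{\ell^5}}|A*f|\lesssim\Big(\int|\hat A|^2d\mu\Big)^{1/2}.\tag{10}$$

*Step 3: few cells are missed.* Call a pair of cells *visible* if one of its cores contains a frequency with $v>t^2/\zeta^4$. Call it *missed* if it is visible and $\beta_B^\circ<1/2$.

The function $\sqrt v$ is $qNe^{\ell/2}$-Lipschitz. A visible pair therefore has a net point with $\mathbb E|F_{f_B}(\omega)|^2\ge t^2/(4\zeta^4)$. The real or the imaginary part carries at least half of this variance, so $\mathrm P(|F_{f_B}(\omega)|<t)\le3\zeta^2$. If $|F_{f_B}(\omega)|\ge t$, then $\beta_B^\circ\ge1/2$. Thus pairs are missed independently, each with probability at most $3\zeta^2$.

Call a pair *heavy* if its $\mu'$-mass exceeds $\zeta$. There are $\lesssim1/\zeta$ heavy pairs. The probability that $\ell$ or more of them are missed is at most $(\ell^C\zeta)^\ell$. The mass of the other missed pairs, divided by $\zeta$, is a sum of independent $[0,1]$-valued variables with total mean at most one. By Chernoff's bound, this mass is at most $\ell^2\zeta$ with high probability.

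*Step 4: the recurrences.* Apply the construction (9) again, now choosing $c$ so that $\sum_jc_je^{i\omega\cdot z_j}=0$ at the centers of all missed heavy cells. This imposes at most $2\ell<n$ real constraints. The resulting filters $\alpha_1',\alpha_2'$ have Fourier transforms that vanish at these centers. They are supported in $Q_{2\ell^4}$, so $|\hat\alpha_i'|\lesssim\zeta$ on those cells.

The filter $\delta_0-\varphi^\circ$ has frequency response $\kappa(\omega)=e_\omega^*(I+\Gamma^\circ)^{-1}e_\omega\in[0,1]$. Suppose $\beta_B^\circ\ge1/2$. Then $\kappa\le2\zeta$ at the center of $B$. Since $\|e_\omega-e_B\|\le q\ell\zeta$ on $B$, we get $\kappa\le5\zeta$ on all of $B$.

Let $A_i=\alpha_i*\alpha_i'*(\delta_0-\varphi^\circ)$. Then
$$\int|\hat A_i|^2d\mu\le\int|\hat\alpha_i'|^2\kappa^2d\mu'\lesssim\zeta.$$
Indeed, the integrand on the right is $\lesssim1$ everywhere. The complement of the cores, the set $\{v\le t^2/\zeta^4\}$, and the missed pairs that are not heavy each have $\mu'$-mass $\lesssim\zeta$. At every other frequency, $\kappa\lesssim\zeta$ or $|\hat\alpha_i'|\lesssim\zeta$.

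Write $\alpha_i*\alpha_i'=\delta_0-a_i$. By (9), $|a_i|\lesssim u_i^{*2}+u_i^{*4}$. By (10) and the comparison of $\varphi^\circ$ with $\varphi$, we have $|r-a_i*r|\lesssim\sqrt\zeta$ on $Q_{\ell^5}$.

It remains to bound $r$. On a translate of $Q_{\ell^2}$ inside $Q_{2\ell^5}$, the filter $\delta_0-\varphi$ uses only the values of $f$ on the corresponding translate of $Q_{\ell^2+2\ell}$. Its response lies in $[0,1]$. By Plancherel's theorem, the mean square of $r$ on the translate is at most $|Q_{\ell^2+2\ell}|/|Q_{\ell^2}|\le e^2$. Both $u_1^{*2}$ and $u_1^{*4}$ are mixtures of translates of $u_1$. Hence $|a_1*r|\lesssim1$, and so $|r|\lesssim1$, on $Q_{\ell^5}$. Choosing $c_1$ larger than the implied exponents completes the proof. ∎

### Proof of Lemma 3.6

Let $g,g'\in\mathcal R$ have first filters $a_1,a_1'$. Convolutions commute, so on $Q_1$,
$$|(\delta_0-a_1)*(\delta_0-a_1')*(g-g')|\lesssim\sqrt\zeta.$$
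We have $|a_1+a_1'-a_1*a_1'|\lesssim\sum_{j=1}^4u_1^{*2j}$. Every translate of $u_1$ by a point of $Q_1$ is at most $e\,u^+$. Therefore
$$\max_{Q_1}|g-g'|\lesssim\sqrt\zeta+\int|g-g'|\,d\varpi.\tag{11}$$

The support of $\varpi$ lies in $Q'=Q_{9\ell^2}$. The filter $a_2$ is a mixture of filters $w1_U/|U|$, where $|w|\lesssim1$ and $U\subset Q_{4\ell^4}$ is a translate of $Q_{\ell^4}$. On $Q'$,
$$(w1_U)*g/|U|=(w1_U)*(g1_{Q'-U})/|U|.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, the Fourier transform of the right side has $L^1$ norm $\lesssim(|Q'-U|/|U|)^{1/2}\lesssim1$ for normalized Haar measure. Thus, on $Q'$, every $g\in\mathcal R$ is within $\lesssim\sqrt\zeta$ of a function $\int e^{i\omega\cdot z}d\sigma(\omega)$, where $\sigma$ has total variation $\lesssim1$.

Let $s_j$ be independent random signs. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991) give
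$$\mathbb E\sup_{g,g'\in\mathcal R}\Big|\int|g-g'|\,d\varpi-\frac1N\sum_j|g-g'|(z_j)\Big|\lesssim\sqrt\zeta+\mathbb E\sup_\omega\Big|\frac1N\sum_js_je^{i\omega\cdot z_j}\Big|.$$
The last term is $\lesssim N^{-1/2}$, by Hoeffding's inequality on a $1/N$-net of frequencies. Markov's inequality and (11) finish the proof. ∎

### Proof of Theorem 3.2

Fix a valid threshold. In each run, the two events of probability $0.99$ in Lemmas 3.5 and 3.6 depend only on the offset and the points $z_j$. These are independent across runs. With high probability, both events therefore occur in more than half of the $\ell^2$ runs.

In such a run, with high probability $r\in\mathcal R$ and all estimates from Lemma 3.4 are accurate. Then $r$ is itself a candidate for $g$, so the chosen $g$ is within $4\zeta$ of $r$ at every $z_j$. By Lemma 3.6, the output of the run has error $\lesssim\sqrt\zeta$ on $Q_1$. This is at most $\ell^{-20}$ for large $c_0$, and the median inherits the bound.

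Over all runs and all possible thresholds, we have excluded polynomially many events, each of probability at most $e^{-2\ell}$. Their union has probability at most $e^{-\ell}$. Lemma 3.3 now gives the first claim. It also gives $t^{-2}\le N^3(1+D)$ when $D\le e^\ell$, which implies the second. ∎

### Proof of Lemma 4.1

We use dissociated sets and Ruzsa's covering argument (Tao & Vu, 2006). A set is *dissociated* if its subset sums are distinct. A dissociated subset of $\mathcal X-\mathcal X$ of size $n\ge1$ satisfies $2^n\le(2nm)^d$, so $n\le q$. Taking a maximal dissociated subset shows:

(∗) Every $S\subset\mathcal X-\mathcal X$ has at most $q$ elements whose combinations with coefficients in $\{-1,0,1\}$ cover $S$.

*A penalty of small norm.* Let $\psi_h(\omega)=|1-e^{i\omega\cdot h}|^2$, so that $\varrho(h)=\|\psi_h\|_{L^2(\mu)}$. For each power of two $\rho\in[\epsilon,4]$, apply (∗) to the shell $\{h\in\mathcal X-\mathcal X:\rho/2<\varrho(h)\le\rho\}$. Call the resulting elements $b_{\rho,j}$. By the triangle and Cauchy–Schwarz inequalities, $\psi_h\le q\sum_j\psi_{b_{\rho,j}}$ for $h$ in the shell. Define
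$$w=\sum_\rho\frac1{\Lambda q\rho}\sum_j\psi_{b_{\rho,j}},\qquad H(h)=\frac12\int\psi_hw\,d\mu.$$
There are at most $\Lambda$ shells, so $\|w\|_{L^2(\mu)}\le1$. The function $\sqrt H$ is even and subadditive. For $h$ in a shell,
$$H(h)\ge\frac{\varrho(h)^2}{2\Lambda q^2\rho}\ge\frac{\varrho(h)}{4\Lambda^5}.\tag{12}$$
Let $\xi_z$ be obtained from the formula for $w$ by replacing each $\psi_b$ with $2f(z)-f(z+b)-f(z-b)$. Then $\operatorname{Var}\xi_z\le1$, and $\operatorname{Cov}(f(y),\xi_z)$ equals a constant minus $H(y-z)$.

*Counting.* Let $U_j=\{h:H(h)\le3j\Lambda\epsilon,\ \|h\|_\infty\le jm\}$, omitting the second condition on the torus. For $j\le\Lambda^2$ we have $|\mathcal X+U_j|\le e^{\Lambda^2}$. Hence some $0\le j<\Lambda^2$ satisfies $|U_{j+1}|\le e|U_j|$. Fix this $j$, and write $S=\{\Delta\le3\epsilon\}$.

Let $y_z$ be the first maximizer of $f-H(\cdot-z)/\Lambda$ on $\mathcal X$. If $z\in x+U_j$ with $x\in S$, then $H(y_z-z)\le H(x-z)+3\Lambda\epsilon$. Thus $y_z-z\in U_{j+1}$. Apply Lemma A.4 with $\xi=\xi_z/\Lambda$, and sum over $z\in\mathcal X+U_j$:
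$$\mathbb E|S+U_j|\le\sum_z\mathrm P(y_z-z\in U_{j+1})\le\sum_z\mathbb E\big[1\{x^*-z\in U_{j+1}\}e^{\xi_z/\Lambda}\big]\le|U_{j+1}|\,\mathbb E\max_ze^{\xi_z/\Lambda}.$$
By Jensen's inequality, the last expectation is at most $(\sum_z\mathbb Ee^{\Lambda\xi_z})^{1/\Lambda^2}\le e^{3/2}$.

Choose a maximal set of points $x\in S$ with disjoint translates $x+U_j$. Its size is at most $|S+U_j|/|U_j|$, which has expectation at most $e^{5/2}<13$. By maximality, every point of $S$ lies in $x+U_j-U_j$ for a chosen $x$, and we assign it to such an $x$. Two points assigned to the same $x$ have a difference $h$ with $H(h)\le48\Lambda^3\epsilon$. By (12), $\varrho(h)\le192\Lambda^8\epsilon\le\ell\epsilon$. ∎

### Proof of Theorem 4.2

*The good event.* By Gaussian tail bounds, outside an event of probability $T^{-2}/2$ the following hold:

- $|f|\le\Lambda/2$ on $\mathcal X$;
- $|f(x+h)-2f(x)+f(x-h)|\le\Lambda\varrho(h)$ whenever $x,x\pm h\in\mathcal X$;
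- every normalized reading error is at most $1/N$ in modulus.

In the analysis we may therefore replace reading errors above $1/N$ in modulus by zero, as Assumption 3.1 requires.

Suppose that no call of the local procedure has failed so far. We claim that at the start of phase $\epsilon$,
$$|\hat y-f(x^*)|\le\epsilon,\qquad\{\Delta\le\epsilon'\}\subset A(\epsilon')\subset\{\Delta\le3\epsilon'\}\quad\text{for all levels }\epsilon'\ge\epsilon.\tag{13}$$
This holds initially. Given (13), condition (4) yields $\Delta\le3\ell^5L^2\epsilon$ on $\tau(Q_L)$, and $|c-f(x^*)|\le2\epsilon$. Hence the normalized function belongs to $\mathcal E$. Successful calls estimate $f$ on $A(\epsilon)$ within $\epsilon/\ell^2\le\epsilon/4$. The update then keeps all points with $\Delta\le\epsilon/2$ and removes all points with $\Delta>3\epsilon/2$. This proves (13) by induction, and (5) follows.

The charts and the constants $c$ depend on $f$, so a union bound is needed. Fix $\tau$ and $\epsilon\ge1/T$. If $c$ were an independent standard normal variable, the normalized process would satisfy Assumption 3.1. The probability that it lies in $\mathcal E$ and the call violates a conclusion of Theorem 3.2 would be at most $e^{-\ell}$.

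Before the first failure, the actual $c$ satisfies $|c|\le3\Lambda$. Given $f$ and the past, it has density at most $Te^{5\Lambda^2}$ with respect to the standard normal law. The call uses fresh randomness, and each pair $(\tau,\epsilon)$ is used at most once. The probability of a first failure is thus at most
$$\Lambda M^{q+1}Te^{5\Lambda^2}e^{-\ell}\le T^{-2}/2.$$
By the Cauchy–Schwarz inequality, the exceptional events contribute at most $C\Lambda$ to the expected regret.

*The number of charts.* On the box, partition $\{1,\dots,m\}$ into intervals $I$ with $qN(|I|-1)\le\operatorname{dist}(I,\{1,m\})$. Building them greedily from both ends gives at most $CqN\log(2m)$ intervals. Their products partition $\mathcal X$ into $J\le\Lambda^{Cd}$ blocks. On the torus, take $J=1$.

Intersect the parts from Lemma 4.1 with the blocks. In each nonempty piece choose a point $x_0$, and apply (∗) to its differences from $x_0$. Padding with zero differences gives a chart such that $\tau(Q_1)$ contains the piece and $\tau(Q_N)\subset\mathcal X$.

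For $z\in Q_L$ with $L\le N$, the vector $h=\tau(z)-x_0$ satisfies $\varrho(h)\le(qL)^2\ell\epsilon$. Both $x_0+h$ and $x_0-h$ lie in $\mathcal X$, so
$$\Delta(x_0+h)\le\Delta(x_0+h)+\Delta(x_0-h)\le2\Delta(x_0)+\Lambda\varrho(h)\le\ell^5L^2\epsilon.$$
By (13), the chart is admissible. Phase $\epsilon$ therefore uses at most $JZ(\epsilon)$ charts.

*The regret.* Suppose that $D(\tau(Q_N),\epsilon/N)\le D_*\le e^\ell-1$ for all charts used at levels $\epsilon\ge\epsilon_*$, where $D_*$ and $\epsilon_*\ge1/T$ are deterministic. The constant $c$ adds at most one dimension. By Theorem 3.2, each of these calls takes at most $N^C(1+D_*)/\epsilon^2$ measurements. Every measurement in phase $\epsilon$ has regret at most $3\ell^5N^2\epsilon$. Summing over the phases and using $\mathbb EZ(\epsilon)\le13$ gives
$$\mathbb ER_T\le JN^C\Big(\frac{1+D_*}{\epsilon_*}+T\epsilon_*\Big).\tag{14}$$
By Lemma 2.2, we may take $D_*=1+\gamma_T$ and $\epsilon_*=CN\sqrt{(1+\gamma_T)/T}$. Since $N$ is a fixed power of $\Lambda$, the theorem follows. ∎

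### Proof of Corollary 5.1

The increments of $f$ have standard deviation $O(\|h\|^{\alpha/2})$. By Dudley's entropy bound, the maximum over $[0,1]^d$ exceeds the maximum over the grid by at most $C_km^{-\alpha/3}$ in expectation. For our choice of $m$, the product $Tm^{-\alpha/3}$ is bounded in $T$. Restricting to the grid does not increase $\gamma_T$, so Theorem 4.2 gives the claim. ∎

### Proof of Corollary 5.2

Constants in this proof may depend on $k$, and we may assume that $T$ is large. For the Gaussian kernel, $\gamma_T=O((\log T)^{d+1})$ (Srinivas et al., 2012), and Corollary 5.1 applies.

A Matérn kernel of smoothness $\nu_0$ has spectral density of order $(1+\|\omega\|)^{-2\nu_0-d}$. This has two consequences. First, the covariance matrix of $s$-separated points in $[0,1]^d$ is at least $s^{2\nu_0}I/C$ (Wendland, 2004, Chapter 12). Second, a cube $S$ of side $s\le1$ has $D(S,Cs^{\nu_0})\le C$. To see the latter, replace $e^{i\omega\cdot h}$ by its Taylor polynomial of degree $n=\lceil\nu_0\rceil$ for $\|\omega\|\le1/s$, and by zero otherwise. The squared error in $L^2(\mu)$ is at most
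$$C\int\min(1,s\|\omega\|)^{2n+2}d\mu\le Cs^{2\nu_0}.$$

Fix a level $\epsilon$ and a chart with $\tau(Q_N)\subset\mathcal X$. Define $s$ by $s^{\nu_0}=C'\ell^5N^2\epsilon$, with $C'$ large. Suppose $\tau(Q_N)$ contains $\ell+1$ points that are $s$-separated. Given the preceding values, each value of $f$ at these points falls within $3\ell^5N^2\epsilon$ of the first with probability at most $1/e$. The probability that the chart is admissible while (13) holds is therefore at most $e^{-\ell}$.

Take a union bound over charts and levels. Outside an event of probability $T^{-2}$, every chart used has its image $\tau(Q_N)$ covered by $\ell$ balls of radius $s$. Each ball is covered by $N^C$ cubes of side $(\epsilon/(CN))^{1/\nu_0}$. Hence (14) holds with $D_*=N^C$ and $\epsilon_*=T^{-1/2}$. The discretization error is bounded as in Corollary 5.1. ∎
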